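# Identifiability of Neural ODE Drifts under Perturbations from One Rank-One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading a gene regulatory network (GRN) from the weights of a neural ODE requires those weights to be identifiable. Lin et al. (2025) state that stationary densities under shift interventions determine the drift $A\sigma(Bx)-Dx$ up to permutations and sign changes of its hidden units. However, the statement is false for some activations it allows, including softplus. We prove the corrected theorem, with no added hypothesis, by comparing ranks in a single matrix identity. The proof uses no vectorization, Khatri–Rao products or tensor uniqueness theorem. It yields the original conclusion for every activation for which that conclusion is true, including all admissible odd activations and the logistic sigmoid used in PerturbODE.

## 1. Introduction

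PerturbODE (Lin et al., 2025) models gene expression with a one-hidden-layer drift and interprets each hidden unit as a gene module. Its theoretical support is an identifiability result, Theorem A.1 of that paper. The proof first recovers the drift on an open set and then recovers the weights from the drift.

The second stage is the longer one. It vectorizes the Jacobian using Khatri–Rao products, differentiates again, and subtracts the resulting identities at two points to identify $B$. A sign alignment and a separate argument then identify $A$.

Two of these steps need more than the stated assumptions. The two-point difference must be nonzero, but it vanishes identically for the admissible activation $\sigma(t)=t^2$. The alignment also presumes that a unit can be reversed by negating both of its weight vectors, as happens for odd activations. This second gap affects the statement itself, so the theorem cannot be proved as printed.

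We give a shorter argument that 1) matches input and output weights at the same time, 2) describes the remaining ambiguity under the original hypotheses, 3) determines exactly which activations satisfy the printed conclusion, and 4) covers the gains and biases of the trained PerturbODE model, which the original theorem omits.

## 2. Related Work

**Identifiability from stationary distributions.** Our first step is a condensed form of the score-difference argument of Lin et al. (2025). The idea of moving in a direction seen by only one hidden unit, to expose a rank-one matrix, is also theirs. Zweig et al. (2025) isolate rank-one terms in a small-noise stochastic model, where they assume an odd activation.

**Weight recovery from derivatives.** Second derivatives of a shallow network form a low-rank tensor (Dreesen et al., 2018), and Fornasier et al. (2018) recover weights from rank-one matrices in the span of Hessians. Hidden units can therefore be matched by classical tensor uniqueness theorems (Harshman, 1972; Kruskal, 1977). The usual short proof of the full-rank case takes two generic slices, inverts one, checks that a spectrum is simple, and matches eigenvectors (Leurgans et al., 1993; see Lemma 7 of Fronzi, 2026). Counting the rank of a slice, as we do, is a standard device in this literature.

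**Symmetries of activation functions.** Sussmann (1992) and Vlačić and Bölcskei (2021) connect network identifiability to symmetries of the activation. Martinelli et al. (2024) observe that reversing a unit with an even-plus-linear activation, such as softplus, changes the network by an affine map. Our counterexample absorbs that change into the decay term.

**Key Limitations.** The original proof needs $\sigma''$ to vary, and the tensor route needs a separate uniqueness theorem. Both can be avoided here. Since both parameterizations have full rank, one chosen slice of the second derivative suffices to match a unit.

## 3. Methods

### 3.1 Neural ODE formulation with shift interventions

We compare the drifts

$$
v(x)=A\sigma(Bx)-Dx,\qquad \hat v(x)=\hat A\hat\sigma(\hat Bx)-\hat Dx,
$$

with $A,\hat A\in\mathbb R^{d\times m}$, $B,\hat B\in\mathbb R^{m\times d}$ and $D,\hat D\in\mathbb R^{d\times d}$. The activations act coordinatewise through $C^2$ functions $\sigma_i,\hat\sigma_i:\mathbb R\to\mathbb R$.

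Let $c_0=0$ be the control, and let $c_1,\dots,c_n\in\mathbb R^d$ be shifts. The drifts *share their stationary densities* on an open set $\Omega\subseteq\mathbb R^d$ if there are positive $C^1$ densities $p_c$ on $\Omega$ with

$$
\nabla\cdot\big(p_c(v+c)\big)=0=\nabla\cdot\big(p_c(\hat v+c)\big),\qquad c\in\{c_0,\dots,c_n\}. \tag{1}
$$

### 3.2 The printed conclusion

Lin et al. consider a *common activation*: all $\sigma_i$ and $\hat\sigma_i$ equal one function, again written $\sigma$. Under the assumptions of Theorem 4.1 below, they assert that

$$
\hat B=\Lambda P^\top B,\qquad \hat A=AP\Lambda,\qquad \hat D=D \tag{2}
$$

for a permutation matrix $P$ and a diagonal sign matrix $\Lambda$. They also take $\Omega$ to be connected, which we do not need. Allowing different activations adds nothing to the length of the proof and is used in Section 6.2.

## 4. Results: Identifiability

**Theorem 4.1 (Identifiability of the drift parameters).** *Let $v$ and $\hat v$ share their stationary densities on $\Omega$. Suppose that:*

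1. *at each point of some nonempty open set $U\subseteq\Omega$, the vectors $\nabla\log p_{c_k}-\nabla\log p_0$, $1\le k\le n$, span $\mathbb R^d$;*
2. *each row of $B$ and of $\hat B$ is a unit vector;*
3. *each of $A,\hat A,B,\hat B$ has rank $m$;*
4. *each $\sigma_i''$ and $\hat\sigma_i''$ is nonzero almost everywhere.*

*Then, after reordering the units of $\hat v$, there are $\lambda_i\in\{-1,1\}$, $\kappa_i\ne0$ and $\mu_i\in\mathbb R$ such that*

$$
\hat b_i=\lambda_i b_i,\qquad \hat a_i=\kappa_i a_i,\qquad \hat D=D-\sum_{i=1}^m\mu_i\,a_ib_i^\top, \tag{3}
$$

*and, for each $i$,*

$$
\sigma_i(t)=\kappa_i\,\hat\sigma_i(\lambda_i t)+\mu_i t\quad\text{on a nonempty open interval.} \tag{4}
$$

> **Notation.** The $i$-th column of $A$ is $a_i$ and the $i$-th row of $B$ is $b_i^\top$, and likewise with hats. The $i$-th standard basis vector is $e_i$.

*Proof.* Shrink $U$ to a ball. Subtracting the two equations in (1) and dividing by $p_c$ gives

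$$
(v-\hat v)^\top\nabla\log p_c=-\nabla\cdot(v-\hat v).
$$

The right side does not depend on $c$, so $v-\hat v$ is orthogonal to every score difference. By assumption 1, $v=\hat v$ on $U$.

Fix $i$ and choose $u$ with $Bu=e_i$. Differentiate $v=\hat v$ in the direction $u$, then take the Jacobian. The linear terms disappear, leaving

$$
\sigma_i''(b_i^\top x)\,a_ib_i^\top=\sum_{j=1}^m(\hat b_j^\top u)\,\hat\sigma_j''(\hat b_j^\top x)\,\hat a_j\hat b_j^\top,\qquad x\in U. \tag{5}
$$

Evaluate (5) at a point where none of the displayed second derivatives is zero. Almost every point qualifies, because the preimage of a null set under a nonzero linear functional is null. The left side has rank one. The right side is $\hat A\Delta\hat B$ with $\Delta$ diagonal, $\hat A$ injective and $\hat B$ surjective, so its rank is the number of indices $j$ with $\hat b_j^\top u\ne0$.

There is thus exactly one such $j$, and (5) equates two rank-one matrices. Hence $\hat a_j=\kappa_ia_i$ and $\hat b_j=\lambda_ib_i$ for nonzero scalars, with $\lambda_i=\pm1$ by assumption 2. No two rows of $B$ are parallel, so $i\mapsto j$ is a permutation. Reorder the units so that $j=i$.

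Since $\hat b_i^\top u=\lambda_i$, identity (5) now says that $\sigma_i''(t)=\kappa_i\lambda_i^2\,\hat\sigma_i''(\lambda_it)$ on the open interval $b_i^\top U$. Integrating twice gives

$$
\sigma_i(t)-\kappa_i\hat\sigma_i(\lambda_it)=\mu_it+\nu_i
$$

there, for constants $\mu_i,\nu_i$. Therefore, on $U$,

$$
0=v(x)-\hat v(x)=\Big(\sum_i\mu_i\,a_ib_i^\top-D+\hat D\Big)x+A\nu .
$$

An affine map that vanishes on a ball is zero. Its linear part gives the formula for $\hat D$. Its constant part gives $A\nu=0$, so $\nu=0$ and (4) holds. $\square$

## 5. Results: Sign Symmetries

Throughout this section, $\sigma$ is a common $C^2$ activation with $\sigma''\neq0$ almost everywhere. In particular, it is not affine on any interval. Theorem 4.1 already gives the formula for $\hat B$ in (2). The other two formulas depend on the following reflection condition:

> **(R)** If $\sigma(t)=\kappa\,\sigma(-t)+\mu t$ on a nonempty open interval, then $\kappa=-1$ and $\mu=0$.

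**Corollary 5.1 (Exact range of the printed conclusion).** *Conclusion (2) holds for all pairs of drifts with activation $\sigma$ that satisfy the hypotheses of Theorem 4.1 if and only if $\sigma$ satisfies (R). For any $\sigma$, it holds for those pairs in which every $\lambda_i=1$.*

*Proof.* If $\lambda_i=1$, then (4) reads $(1-\kappa_i)\sigma(t)=\mu_it$, which forces $\kappa_i=1$ and $\mu_i=0$. If $\lambda_i=-1$, then (4) and (R) give $\kappa_i=-1$ and $\mu_i=0$. In both cases $\kappa_i=\lambda_i$ and $\mu_i=0$, so undoing the reordering turns (3) into (2). When (R) fails, Appendix A.1 constructs a pair that violates (2). $\square$

**Every odd activation satisfies the printed conclusion.** For odd $\sigma$, the relation in (R) becomes $(1+\kappa)\sigma(t)=\mu t$. This forces $\kappa=-1$ and $\mu=0$.

**Among real-analytic activations, exactly the even-plus-linear ones fail.** For analytic $\sigma$, the relation in (R) extends to $\mathbb R$. Then $\sigma''(t)=\kappa\sigma''(-t)=\kappa^2\sigma''(t)$, so $\kappa=\pm1$. If $\kappa=-1$, then $\mu t=\sigma(t)+\sigma(-t)$ is even, so $\mu=0$. A relation with $\kappa=1$ exists precisely when the odd part of $\sigma$ is linear, possibly zero.

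**The logistic sigmoid satisfies the printed conclusion, and softplus does not.** Both are analytic. The odd part of the sigmoid is $\tfrac12\tanh(t/2)$, which is not linear. The odd part of softplus, $\log(1+e^t)$, is $t/2$.

## 6. Discussion

### 6.1 The Stationarity Assumption

Hypothesis (1), inherited from the original theorem, is restrictive. Suppose $\sigma$ is bounded and $D$ is diagonal with positive entries. Then $v+c$ points strictly inward on a large sphere, so the divergence theorem excludes a positive stationary density on all of $\mathbb R^d$. For such models, the deterministic theorem applies only on proper subdomains.

The proof also covers noisy dynamics. For $C^2$ densities, replace the zero in (1) by $\frac{\varepsilon}{2}\nabla^2p_c$, with the same $\varepsilon$ for both drifts. This term cancels in the first subtraction, and Theorem 4.1 follows unchanged.

### 6.2 Extension to Gains and Biases

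The trained PerturbODE drift is $A\,s(\alpha\circ(Bx-\beta))-Dx$, where $s$ is the logistic sigmoid and $\circ$ is the entrywise product. Its GRN estimate is $\mathbf G=A\operatorname{diag}(\alpha)B$. Gains and biases can be absorbed into the functions $\sigma_i$, so Theorem 4.1 applies. Appendix A.2 deduces that $\mathbf G$ and $D$ are determined exactly.

## 7. Conclusion

Once the stationary densities determine the drift on a ball, identity (5) matches the hidden units and two integrations finish the proof. The printed formula for $\hat B$ holds for every admissible activation. The printed formulas for $\hat A$ and $\hat D$ are guaranteed exactly under (R), and (3)–(4) replace them in general.

## Impact Statement

These results concern exact densities and correctly specified models. They give no finite-sample guarantee for a network inferred from experimental data.

## A. Appendix

### A.1 Counterexamples When (R) Fails

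The construction uses the classical invariance of a Gibbs density under Hamiltonian flow, which we verify directly.

Suppose that $\sigma(t)=\kappa\sigma(-t)+\mu t$ on a nonempty open interval $T$, with $(\kappa,\mu)\ne(-1,0)$. We may take $T$ bounded. Since $\sigma$ is not linear on $T$, we have $\kappa\neq0$. Let $d=m=2$ and $\Omega=U=T\times T$, and set

$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad (A,B,D)=(J,\,I,\,-J),\qquad(\hat A,\hat B,\hat D)=\big(\kappa J,\,-I,\,-(1+\mu)J\big).
$$

Assumptions 2–4 hold, and both drifts equal $J(\sigma(x)+x)$ on $\Omega$. Let $S'=\sigma$. For every $c\in\mathbb R^2$, define a probability density on $\Omega$ by

$$
p_c(x)\propto\exp\Big(-S(x_1)-S(x_2)-\tfrac12\|x\|^2-(J^\top c)^\top x\Big).
$$

Since $JJ^\top=I$, we have $p_c(v+c)=-J\nabla p_c$. This field has zero divergence because $J$ is skew-symmetric, so (1) holds for every $c$. The score difference is $-J^\top c$, so the shifts $e_1,e_2$ give assumption 1.

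In (2), the equation for $\hat B$ forces $P=I$ and $\Lambda=-I$. The other two equations then require $\kappa=-1$ and $\mu=0$. Thus (2) fails, which completes the proof of Corollary 5.1.

**Softplus on the whole plane.** Softplus satisfies $\sigma(t)=\sigma(-t)+t$ everywhere. Its antiderivative $S$ is convex, so each $p_c$ is integrable on $\mathbb R^2$. The example therefore works with $\Omega=\mathbb R^2$. Here $\hat D=2D\ne D$, a discrepancy that no alignment of hidden units can remove.

**Softplus with positive decay.** Requiring positive diagonal decay does not restore (2). Take $d=m=1$, $\Omega=(-1,0)$ and

$$
v(x)=\sigma(x)-2x=\sigma(-x)-x.
$$

On $[-1,0]$ we have $v>0$ and $v'<0$. The densities $p_c\propto1/(v+c)$ for $c\in\{0,1\}$ satisfy (1), and their score difference $v'/(v(v+1))$ is nonzero. The two decay rates are $2$ and $1$.

### A.2 Identifiability of the GRN Matrix

**Corollary A.1.** *Let two drifts of the form in Section 6.2 satisfy (1) and assumptions 1 and 3 of Theorem 4.1. Suppose that no entry of $\alpha$ or $\hat\alpha$ is zero. Then $\hat{\mathbf G}=\mathbf G$ and $\hat D=D$.*

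*Proof.* Write the $i$-th row of $\operatorname{diag}(\alpha)B$ as $g_iw_i^\top$, with $g_i>0$ and $\|w_i\|=1$. Put $h_i=\alpha_i\beta_i$, and define the hatted quantities in the same way. Apply Theorem 4.1 with rows $w_i^\top$ and activations $\sigma_i(t)=s(g_it-h_i)$, whose second derivatives each have one zero. Relation (4) becomes

$$
s(g_it-h_i)=\kappa_i\,s(\lambda_i\hat g_it-\hat h_i)+\mu_it,
$$

and it extends to all real $t$ by analyticity.

Boundedness of $s$ gives $\mu_i=0$, so $\hat D=D$. As $t\to+\infty$, the left side tends to $1$. The right side tends to $0$ if $\lambda_i=-1$ and to $\kappa_i$ if $\lambda_i=1$. Hence $\lambda_i=\kappa_i=1$, and injectivity of $s$ gives $\hat g_i=g_i$. By (3), $\hat a_i=a_i$ and $\hat w_i=w_i$, so

$$
\hat{\mathbf G}=\sum_i\hat g_i\,\hat a_i\hat w_i^\top=\sum_ig_i\,a_iw_i^\top=\mathbf G.\qquad\square
$$
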